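\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}{\bf Corollary}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{ass}{\bf Assumption}
\newtheorem{prop}{\bf Proposition}
\newtheorem{deff}{\bf Definition}
\newtheorem{eg}{\bf Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\psp}{\mathfrak{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dw}{d_{\mathrm{W}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\vartheta}
\newenvironment{pf}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{Robustly Complete Finite-State Abstractions of Worst-Case Optimal Size for Systems with Gaussian Noise}
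\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robustly Complete Abstractions of Optimal Size}
\institute{}
\maketitle

\begin{abstract}
A finite-state abstraction of a stochastic system is robustly complete with margin $\eps$ if it reproduces every behaviour of the system and each of its own behaviours arises from an additional $\mathcal L_1$-perturbation of size $\eps$. Meng and Liu constructed such abstractions from grids. We determine how many states are needed in the worst case. We consider discrete-time systems with bounded coefficients, Gaussian noise and point-mass perturbations, stopped outside a bounded subset of $\R^n$, with rectangular labels and history-dependent adversaries. Suppose the noise is uniformly nondegenerate in $r$ fixed coordinates, where $r=0$ is allowed. Then $O(\eps^{-(n-r)})$ states suffice if $r<n$, and $O((\log\frac1\eps/\log\log\frac1\eps)^n)$ states suffice if $r=n$. A grid of mesh $\eps$ has order $\eps^{-n}$ cells. Both inclusions are exact inclusions between sets of laws of infinite traces, so one abstraction serves all initial states and all measurable linear-time properties. The transition sets are polytopes, and they are given by intervals when $r=n$ and there is no point-mass perturbation. For every $n$ and $r$, an explicit Lipschitz system shows that the order of our bound cannot be improved. Our abstract states represent overlapping probability measures rather than cells. This is necessary: for $r=n$, every partition-based abstraction of our example has $\Omega(\eps^{-n/2})$ states.

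\keywords{Verification of stochastic systems \and Finite-state abstraction \and Robust completeness \and $\mathcal L_1$-perturbation \and State complexity \and Lower bounds}
\end{abstract}

\section{Introduction}
Abstraction-based verification replaces a continuous-state system by a finite model on which temporal properties can be checked. Soundness ensures that the answers are correct. Robust completeness ensures that the model is no more conservative than a small perturbation of the dynamics. For deterministic systems this point of view was developed by Liu \cite{liu17}.

For stochastic systems, the usual models are Markov chains \cite{aklp} and interval-valued Markov chains (IMCs) \cite{lab} on a partition of the state space. Meng and Liu \cite[Theorem 4 and Corollary 3]{ml22} introduced robust completeness in this setting. Given a system $\X_1$ with point-mass perturbations of intensity $\ep_1$ and a system $\X_2$ with $\mathcal L_1$-perturbations of intensity $\ep_2>\ep_1$, they place a finite-state system $\I$ between the two. For each specification, the sets of satisfaction probabilities are then nested: $S_1\subseteq S_\I\subseteq S_2$. They later treated control synthesis and sharpened the estimates \cite{ml23}. More recently, Gracia and Lahijanian \cite{gl26} gave a condition under which refinement of uncertain Markov decision processes is asymptotically optimal for finite-horizon specifications. All these constructions use partitions. A grid whose mesh is proportional to the margin $\eps$ has order $\eps^{-n}$ cells, however much noise the system has.

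Several works indicate that a smooth kernel can be described more economically. Soudjani and Abate \cite{sa12} obtained higher-order error bounds by function approximation in place of piecewise constant approximation. Kontoyiannis and Meyn \cite{km} approximated diffusions by finite-state hidden Markov models. Ma, Wu and Yang \cite{mwy} studied the number of components needed to approximate a Gaussian mixture. These results bound an approximation error. They do not give the two exact inclusions that robust completeness requires. In the other direction, Delimpaltadakis and Gleizer \cite{dg25} derived rate-distortion lower bounds on the size of partition-based abstractions of dynamical systems. We know of no matching bounds for robustly complete stochastic abstractions.

Our first contribution is a quantitative strengthening of the inclusions of \cite{ml22}. Put
\begin{equation}\label{E:N}
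\Lambda(\eps)=\frac{\log(1/\eps)}{\log\log(1/\eps)},\qquad
N_r(\eps)=\begin{cases}\eps^{-(n-r)},&0\le r<n,\\ \Lambda(\eps)^n,&r=n.\end{cases}
\end{equation}
For bounded coefficients, a bounded working space, rectangular labels, and Gaussian noise that is uniformly nondegenerate in $r$ fixed coordinates, Theorem~\ref{T:upper} gives a robustly complete abstraction with $O(N_r(\eps))$ states. Each noisy coordinate thus removes a full power of $1/\eps$, and no logarithmic factor is left unless $r=n$. The coefficients need not be continuous. The hypotheses of \cite{ml22} are covered by the case $r=0$, and Corollary~\ref{C:ml} gives $S_1\subseteq S_\I\subseteq S_2$ for the systems considered there.

Our second contribution is a matching lower bound for every $n$ and $r$ (Theorem~\ref{T:lower}). It holds for every finite-state system that serves all initial states, whatever its transition sets and however it was constructed.

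Our abstractions differ from those of \cite{ml22} in two respects. A concrete state is related to distributions over abstract states, and adversaries may use the history. Theorem~\ref{T:lower} shows that the first change cannot be avoided when $r=n$. The second is the usual semantics of IMCs, and it is natural because the sequence of cells visited by a Markov process need not be Markov. We measure size by the number of states and make no claim about running time.

The construction uses two older ideas. One is the linking of Markov processes by a kernel, as in Rogers and Pitman \cite{rp}. The other is the Taylor expansion of the Gaussian used in the improved fast Gauss transform \cite{ydgd}, which we arrange to have nonnegative terms. The lower bound for $r=n$ combines a rank argument from realization theory \cite{cp} with a quantitative form of variation diminishing \cite{karlin}.

Section~\ref{S:pre} defines the systems and abstractions. Section~\ref{S:sound} builds sound abstractions from decompositions of the transition kernel. Section~\ref{S:complete} proves robust completeness and the upper bound, and Section~\ref{S:lower} proves the lower bound. Section~\ref{S:conc} concludes. Auxiliary proofs are in the appendices.

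\medskip\noindent
\textbf{Notation}: We write $|\cdot|$ for the maximum norm, $\mathbb B$ for its closed unit ball in $\R^n$, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell_1$ and Euclidean norms. The vector $\mathbf 1$ has all entries equal to one, and $\varphi$ is the standard normal density. The Borel probability measures on a space $A$ form the set $\psp(A)$, and $\delta_x$ is a point mass. We put $\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The $1$-Wasserstein distance $\dw(\mu,\nu)$ is the least value of $\E|Y-Y'|$ over couplings of $\mu$ and $\nu$. By duality, it is also the supremum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz $\phi$.

\section{Preliminaries}\label{S:pre}
\subsection{Perturbed stochastic systems}
The working space is a nonempty Borel set $\W\subseteq[0,1]^n$. Any bounded working space takes this form after a translation and a dilation, which multiplies all intensities by a fixed factor. Its complement is represented by an absorbing state $\Delta$. We write $[y]=y$ for $y\in\W$ and $[y]=\Delta$ otherwise. The maps $f:\W\to\R^n$ and $b:\W\to\R^{n\times n'}$ are bounded and Borel. The labelling $L:\W\cup\{\Delta\}\to2^\Pi$ is Borel, $\Pi$ is finite, and $L(\Delta)\notin L(\W)$.

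\begin{deff}[Runs]
Let $\ep,\eps\ge0$. A run of $\X_{\ep,\eps}$ from $x\in\W$ is a process on a filtered probability space with $X_0=x$ and
\begin{equation}\label{E:sys}
X_{t+1}=\big[f(X_t)+\ep\xi_t+b(X_t)w_t+\zeta_t\big]\quad\text{as long as }X_t\ne\Delta .
\end{equation}
Here $\xi_t\in\mathbb B$ is $\F_t$-measurable, $(w_t,\zeta_t)$ is $\F_{t+1}$-measurable, $w_t\sim\mathcal N(0,I)$ is independent of $\F_t$, and $\E[\,|\zeta_t|\mid\F_t]\le\eps$. The set of laws of the traces $L(X_0)L(X_1)\cdots$ of such runs is denoted by $\Tr_x(\X_{\ep,\eps})$.
\end{deff}

The point-mass perturbation $\xi_t$ is chosen before the noise. The $\mathcal L_1$-perturbation $\zeta_t$ may depend on the noise.

\begin{rem}\label{R:ml}
In \cite{ml22}, $\X_1$ consists of the Markov processes with one-step laws $\mathcal N(f(x)+\ep_1\xi,b(x)b(x)^T)$, $\xi\in\mathbb B$, stopped outside $\W$. These are runs of $\X_{\ep_1,0}$. As in the proof given there, we take $\X_2$ to consist of the stopped Markov processes whose one-step law at $x$ is within $\dw$-distance $\ep_2$ of $\mathcal N(f(x),b(x)b(x)^T)$. These are runs of $\X_{0,\ep_2}$. Every run of $\X_{\ep,\eps}$ is a run of $\X_{0,\ep+\eps}$, so our perturbation class is the more restrictive one: only the margin is of $\mathcal L_1$ type.
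\end{rem}

\begin{ass}\label{A:r}
Let $0\le r\le n$.
\begin{enumerate}
\item[(i)] There is $\sigma>0$ such that $v^Tb(x)b(x)^Tv\ge\sigma^2\sum_{i\le r}v_i^2$ for all $x\in\W$ and $v\in\R^n$.
\item[(ii)] $\W$ is a disjoint union of finitely many nonempty Borel products $A_j\times B_j\subseteq\R^r\times\R^{n-r}$, on each of which $L$ is constant.
\end{enumerate}
\end{ass}
Part (i) is no restriction for $r=0$. Part (ii) is no restriction for $r\in\{0,n\}$, and it holds for all $r$ if the labels come from a rectangular partition.

\subsection{Finite-state Markov systems}
\begin{deff}
A finite-state Markov system $\I$ consists of a finite set $Q$, a labelling $L_\I:Q\to2^\Pi$, and a nonempty row set $R_q\subseteq\psp(Q)$ for each $q\in Q$. It is an IMC if each $R_q$ is the set of probability vectors lying between two given vectors. An adversary $\pi$ assigns to every finite path $q_0\cdots q_t$ a vector in $R_{q_t}$, which is the conditional law of $q_{t+1}$.
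\end{deff}
An initial distribution and an adversary determine the law of the trace $L_\I(q_0)L_\I(q_1)\cdots$.

\subsection{Robust abstractions}
\begin{deff}\label{D:abs}
An abstraction is a finite-state Markov system $\I$ together with a nonempty set $\alpha(x)\subseteq\psp(Q)$ for each $x\in\W$. Let $\Tr_x(\I)$ be the set of trace laws obtained from initial distributions in $\alpha(x)$ and arbitrary adversaries. The abstraction is $(\ep,\eps)$-complete if
\begin{equation}\label{E:sandwich}
\Tr_x(\X_{\ep,0})\subseteq\Tr_x(\I)\subseteq\Tr_x(\X_{\ep,\eps})\qquad\text{for all }x\in\W .
\end{equation}
It is partition-based if every $\alpha(x)$ consists of a single point mass.
\end{deff}
The first inclusion is soundness and the second is robust completeness. Evaluating the laws in \eqref{E:sandwich} on a Borel set $\Psi\subseteq(2^\Pi)^\omega$ gives the corresponding inclusions of satisfaction probabilities. This covers all LTL and $\omega$-regular properties.

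\section{Soundness of Abstractions from Kernel Decompositions}\label{S:sound}
Fix $\ep\ge0$. For $u=(x,\xi)$ in $U:=\W\times\mathbb B$, let $G_u=\mathcal N(f(x)+\ep\xi,b(x)b(x)^T)$.

\subsection{Decompositions of the kernel}
\begin{deff}
A decomposition consists of a finite set $S$ with labels $L(q)$, a Borel map $a:U\to\psp(S\cup\{\Delta\})$, and probability kernels $\mu_q(u,\cdot)$ concentrated on $\W\cap L^{-1}(L(q))$, such that
\begin{equation}\label{E:dec}
G_u|_\W=\sum_{q\in S}a(u,q)\,\mu_q(u,\cdot)\qquad\text{for all }u\in U .
\end{equation}
Put $d_q=\sup_{u,u'}\dw(\mu_q(u,\cdot),\mu_q(u',\cdot))$. The cost of the decomposition is
\[
\sup_{u\in U}\ \sum_{q\in S}a(u,q)\,d_q .
\]
\end{deff}
Note that $a(u,\Delta)=G_u(\W^c)$. A grid gives a decomposition whose cost is at most its mesh. The cost can also be small for a different reason: the components may be widely spread but nearly independent of $u$.

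\begin{eg}\label{Ex}
For $M\ge0$ and $y\in[0,1]$,
\[
\varphi(y-M)=\sum_{k\ge0}\frac{e^{-M^2/2}M^k}{k!}\;y^k\varphi(y).
\]
All terms are nonnegative. The mean $M$ enters only through the weights, and for bounded $M$ these decay factorially.
\end{eg}

\subsection{The induced abstraction and its soundness}
For $q\in S$, let $\M_q$ be the set of mixtures $\int\mu_q(u,\cdot)\lambda(du)$ with $\lambda\in\psp(U)$. It is convex and has $\dw$-diameter $d_q$. For each $x\in\W$ we introduce an auxiliary entry state $\bar x$, with label $L(x)$ and $\M_{\bar x}=\{\delta_x\}$. For a state $q$ of either kind, define the convex set
\[
R_q^0=\Big\{\int a(u,\cdot)\,m(du):\ m\in\psp(U)\text{ has first marginal in }\M_q\Big\}.
\]
To allow rounding, fix $\kappa\in(0,1)$ and choose any sets $R_q\subseteq\psp(S\cup\{\Delta\})$ with
\begin{equation}\label{E:round}
R^0_q\subseteq R_q\subseteq\{\theta:\ \tv(\theta,\theta^0)\le\kappa^2\text{ for some }\theta^0\in R_q^0\}.
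\end{equation}
Put $R_\Delta=\{\delta_\Delta\}$. These rows generate paths $\bar xq_1q_2\cdots$ with $q_t\in S\cup\{\Delta\}$.

The entry states are removed by delaying the labels by one step. The induced abstraction $\I$ has
\begin{gather*}
Q=2^\Pi\times(S\cup\{\Delta\}),\qquad L_\I(\ell,q)=\ell,\\
R_{(\ell,q)}=\{\delta_{L(q)}\otimes\theta:\theta\in R_q\},\qquad
\alpha(x)=\{\delta_{L(x)}\otimes\theta:\theta\in R_{\bar x}\}.
\end{gather*}
The path $\bar xq_1q_2\cdots$ corresponds to $(L(x),q_1)(L(q_1),q_2)\cdots$, which has the same trace. The two descriptions therefore give the same trace laws, and we use the first in proofs. The passage from one to the other preserves polytopes and interval rows.

\begin{prop}\label{P:sound}
The induced abstraction satisfies $\Tr_x(\X_{\ep,0})\subseteq\Tr_x(\I)$ for all $x\in\W$.
\end{prop}
The proof is in Appendix~\ref{App:A}. It attaches to each concrete transition the index of the term of \eqref{E:dec} that produced it.

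\section{Robust Completeness with Few States}\label{S:complete}
We first show that the cost of a decomposition controls the margin. We then construct decompositions of small cost. Fix $D\ge2$ such that $\int|y|^2G_u(dy)\le D^2$ for all $u\in U$.

\begin{prop}\label{P:complete}
Suppose a decomposition has cost at most $\eps/2$ and \eqref{E:round} holds with $\kappa=(\eps/16D)^2<1$. Then the induced abstraction satisfies $\Tr_x(\I)\subseteq\Tr_x(\X_{\ep,\eps})$ for all $x\in\W$.
\end{prop}

The next lemma extends Example~\ref{Ex} to variable covariances. Let $r\ge1$, and let $A\subseteq[0,1]^r$ be a Borel set of positive Lebesgue measure. For $s\in\mathbb Z^r$ and $k\in\mathbb N^r$, let $\nu_{A,s,k}$ be the probability measure on $A$ with density proportional to
\[
y^k\exp\big(s\cdot y-|y|_1^2/(2\sigma^2)\big),\qquad y^k=y_1^{k_1}\cdots y_r^{k_r}.
\]

\begin{lem}\label{L:exp}
Let $M\in\R^r$ and $V\succeq\sigma^2I$, and put $s=\lfloor V^{-1}M\rfloor$ coordinatewise. Then
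\[
\mathcal N(M,V)|_A=\sum_{k\in\mathbb N^r}p_k\,\nu_{A,s,k},
\]
where the weights $p_k\ge0$ are Borel in $(M,V)$ and $0<p_0\le1$. With $B=r+r^2/\sigma^2$, for all integers $K\ge0$ and all $t\ge1$,
\begin{equation}\label{E:tail}
\sum_{|k|_1\ge K}p_k\le p_0\,t^{-K}e^{Bt^2}.
\end{equation}
\end{lem}
Both statements are proved in Appendix~\ref{App:B}.

\begin{thm}\label{T:upper}
Let Assumption~\ref{A:r} hold and let $\ep\ge0$. For all sufficiently small $\eps>0$ there is a $(\ep,\eps)$-complete abstraction with at most $CN_r(\eps)$ states, whose row sets are rational polytopes. The constant $C$ depends only on $n$, $\sigma$, $\ep$, $|\Pi|$, the number of sets $A_j\times B_j$, and bounds on $f$ and $bb^T$.

If $r=n$ and $\ep=0$, the abstraction can be taken to be an IMC whose interval endpoints have $O(\log(1/\eps))$ bits, with each $\alpha(x)$ a single distribution.
\end{thm}
\begin{pf}
If $r\ge1$ and $A_j$ is Lebesgue null, then $G_u(A_j\times B_j)=0$ for every $u$, and we discard this $j$. Write $\nu_{j,s,k}=\nu_{A_j,s,k}$. Constants $C_i$ do not depend on $u$ or $\eps$.

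\medskip\noindent
Claim 1: If $r=n$, there is a decomposition with $|S|=O(\Lambda(\eps)^n)$ in which every $\M_q$ has $\tv$-diameter at most $\eps^5$. In particular its cost is at most $\eps^5$.

Apply Lemma~\ref{L:exp} to $G_u$ on each $A_j$. The means are bounded and $V^{-1}\preceq\sigma^{-2}I$, so the index $s=s(u)$ ranges over a finite set independent of $\eps$. Take $K=\lceil12\Lambda(\eps)\rceil$ and $\gamma=K^{-K/2}e^{BK}$. Then $\log(1/\gamma)=(6+o(1))\log(1/\eps)$, so $\gamma\le\eps^5$ for small $\eps$.

Let $S$ consist of the triples $q=(j,s,k)$ with $s$ in that finite set and $|k|_1<K$. Assign the term $p_k\nu_{j,s(u),k}$ to $(j,s(u),k)$ if $|k|_1<K$, and to $(j,s(u),0)$ otherwise. Let $a(u,q)$ be the total mass assigned to $q$, and let $\mu_q(u,\cdot)$ be the normalized sum of the assigned terms. If the mass is zero, put $\mu_q(u,\cdot)=\nu_q$.

By \eqref{E:tail} with $t=\sqrt K$, we have $\mu_q(u,\cdot)\ge(1+\gamma)^{-1}\nu_q$ for all $u$ and $q$. Mixtures satisfy the same inequality, so $\M_q$ has $\tv$-diameter at most $\gamma$. Since $\W$ has diameter at most one, $d_q\le\gamma$.

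\medskip\noindent
Claim 2: If $r<n$, then for each $\eta\in(0,1]$ there is a decomposition with $|S|\le C_1\eta^{-(n-r)}$ and cost at most $C_1\eta$.

For $r=0$, intersect the label regions with a grid of mesh $\eta$. Now let $r\ge1$, and write $(Y,Z)\sim G_u$ with $Y\in\R^r$. Given $Z=z$, the law of $Y$ is $\mathcal N(M_u(z),V_u)$. Here $M_u(z)$ and the Schur complement $V_u$ are given by the usual pseudoinverse formulas, and they are Borel in $(u,z)$. Assumption~\ref{A:r}(i) gives
\[
v^TV_uv=\min_{v'}\ (v,v')^Tb(x)b(x)^T(v,v')\ge\sigma^2|v|_2^2 .
\]
Put $s_u(z)=\lfloor V_u^{-1}M_u(z)\rfloor$. Since $M_u(Z)=\E[Y\mid Z]$, Jensen's inequality gives
\[
\E e^{|s_u(Z)|_1}\le e^r\,\E e^{\sqrt r\sigma^{-2}|Y|_2}\le C_2 .
\]
Thus $\PP(s_u(Z)=s)\le C_2e^{-|s|_1}$. Also, \eqref{E:tail} with $t=e$ gives $p_k\le e^{Be^2}e^{-|k|_1}$. Applying Lemma~\ref{L:exp} conditionally on $Z$ and integrating, we obtain
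\begin{equation}\label{E:mixed}
G_u|_{A_j\times B_j}=\sum_{s\in\mathbb Z^r}\sum_{k\in\mathbb N^r}\nu_{j,s,k}\otimes\lambda^u_{j,s,k},
\end{equation}
where $\lambda^u_{j,s,k}$ is a measure on $B_j$ of mass at most $C_3e^{-H}$, with $H=|s|_1+|k|_1$.

We now grid the last $n-r$ coordinates, using a coarser grid for lighter terms. Put $\eta_H=\eta e^{H/2}$.

If $\eta_H\le1$, partition $[0,1]^{n-r}$ into at most $(2/\eta_H)^{n-r}$ boxes of diameter at most $\eta_H$. For each box $\Gamma$ meeting $B_j$, create a state $q=(j,s,k,\Gamma)$ and assign to it the measure $\nu_{j,s,k}\otimes(\lambda^u_{j,s,k}|_\Gamma)$. Its mass is $a(u,q)$ and its normalization is $\mu_q(u,\cdot)$. When the mass is zero, use $\nu_{j,s,k}\otimes\delta_z$ for a fixed $z\in\Gamma\cap B_j$. The first factor does not depend on $u$, so $d_q\le\eta_H$.

All terms of \eqref{E:mixed} with $\eta_H>1$ are assigned to one further state for each $j$, with any fixed measure on $A_j\times B_j$ as default. This state has $d_q\le1$, which is less than $\eta_H$ for each of its terms.

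Let $J$ be the number of indices $j$. Using $n-r\ge1$, we find
\[
\text{cost}\le JC_3\,\eta\sum_{s,k}e^{-H/2},\qquad
|S|\le J+J(2/\eta)^{n-r}\sum_{s,k}e^{-H/2}.
\]
The series converges, which proves the claim.

\medskip\noindent
Claim 3: The row sets can be chosen as stated.

Use Claim 1, or Claim 2 with $\eta=\eps/(2C_1)$. The cost is then at most $\eps/2$. Put $\kappa=(\eps/16D)^2$ and $N_0=|S|+1$, and let $\beta$ be the largest power of two not exceeding $\kappa^2/(2N_0)$. Cover the simplex $\psp(S\cup\{\Delta\})$ by its intersections with the closed dyadic cubes of side $\beta$. Let $R_q$ be the convex hull of those pieces that meet $R^0_q$. This is a rational polytope. It satisfies \eqref{E:round}, because each piece has $\tv$-diameter at most $\kappa^2$ and the right side of \eqref{E:round} is convex.

Finally let $r=n$ and $\ep=0$. Then $a(u,\cdot)$ does not depend on $\xi$. Hence $R^0_{\bar x}$ is a singleton, and we take $R_{\bar x}=R^0_{\bar x}$. By Claim 1, every other $R^0_q$ has $\tv$-diameter at most $\eps^5$, which is at most $\kappa^2/N_0$ for small $\eps$. Enclose each coordinate of $R_q^0$ in an interval and round the endpoints outwards to multiples of $\beta$. The intervals have length at most $2\kappa^2/N_0$, so the resulting interval row satisfies \eqref{E:round}.

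In all cases, Propositions~\ref{P:sound} and~\ref{P:complete} give \eqref{E:sandwich}.
\end{pf}

The runs constructed in Proposition~\ref{P:complete} have memory. Under the regularity assumed in \cite{ml22}, this memory can be stored in the state itself.

\begin{cor}\label{C:ml}
Let $f$ and $b$ be uniformly continuous on $\W$. Let $\W$ be a finite disjoint union of boxes with nonempty interior, on each of which $L$ is constant, and let Assumption~\ref{A:r}(i) hold. Fix $\ep_1\ge0$, and let $\X_1,\X_2$ be as in Remark~\ref{R:ml} with $\ep_2=\ep_1+2\eps$ and $\eps>0$ small. Then there is an abstraction $\I$ with $O(N_r(\eps))$ states such that, for every initial state and every Borel property, the sets of satisfaction probabilities obey
\[
S_1\subseteq S_\I\subseteq S_2 .
\]
This remains true if $S_2$ is formed from time-homogeneous Markov processes only.
\end{cor}
The proof is in Appendix~\ref{App:B}.

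\begin{rem}
Our proofs do not use the estimates of \cite{ml22}. The condition imposed there on a grid of mesh $\eta$ with $N$ cells requires $2\eta+(\sqrt{2N}+2)N^2\eta^3<\ep_2-\ep_1$. Since $N$ has order $\eta^{-n}$, this gives order $(\ep_2-\ep_1)^{-2}$ cells for $n=1$. Read literally, it cannot be met for small margins when $n\ge2$. The case $r=0$ above gives $O(\eps^{-n})$ states in every dimension, with no assumption on the rank of $b$.
\end{rem}

\section{Optimality of the Number of States}\label{S:lower}
For a finite-state system and a Borel property $\Psi$, let $v_\Psi(q)$ be the supremum over adversaries of the probability of $\Psi$ from $q$. The lower bounds use the following fact and nothing else about the abstraction.

\begin{lem}\label{L:val}
Let $\I$ be $(\ep,\eps)$-complete, $x\in\W$, and $P\in\Tr_x(\X_{\ep,0})$. There is $\mu\in\alpha(x)$ such that, for all Borel $\Psi$,
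\[
P(\Psi)\le\sum_{q\in Q}\mu(q)\,v_\Psi(q)\le\sup_{P'\in\Tr_x(\X_{\ep,\eps})}P'(\Psi).
\]
\end{lem}
\begin{pf}
By soundness, $P$ arises from some $\mu\in\alpha(x)$ and some adversary. An adversary sees the initial state and can optimize separately for each one. The middle term is therefore the supremum of the probability of $\Psi$ from $\mu$, and both inequalities follow from \eqref{E:sandwich}.
\end{pf}

For $r=n$ we must also show that finitely many labels reveal enough about the state. Let $\tau(y)=2\min\{y,1-y\}$, $J_0=[0,\frac12]$ and $J_1=(\frac12,1]$. For binary words $\omega$ define
\begin{equation}\label{E:Phi}
\Phi_\emptyset=1,\qquad \Phi_{i\omega}(M)=\int_{J_i}\Phi_\omega(\tau(y)-1)\,\varphi(y-M)\,dy .
\end{equation}

\begin{lem}\label{L:cond}
For every $T\ge0$ and all real coefficients $(c_\omega)_{\omega\in\{0,1\}^T}$,
\[
\max_{M\in[-1,0]}\Big|\sum_\omega c_\omega\Phi_\omega(M)\Big|\ge e^{-100\,T\,2^T}\sum_\omega|c_\omega| .
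\]
\end{lem}
The proof is in Appendix~\ref{App:C}.

\begin{thm}\label{T:lower}
Let $n\ge1$, $0\le r\le n$ and $0\le\ep\le1/8$. There are a system on $[0,1]^n$ and a constant $c>0$ with the following properties. The map $f$ is Lipschitz, $b$ is constant, there are $2^n$ label boxes, and Assumption~\ref{A:r} holds. For all sufficiently small $\eps$, every $(\ep,\eps)$-complete abstraction has at least $cN_r(\eps)$ states. If $r=n$, every such abstraction that is partition-based has at least $c\,\eps^{-n/2}$ states.
\end{thm}
\begin{pf}
Take $\W=[0,1]^n$ and $b=\operatorname{diag}(I_r,0)$. The label of $x$ records, for each coordinate, whether it lies in $J_0$ or $J_1$. Let $\I$ be $(\ep,\eps)$-complete.

\medskip\noindent
Case 1: $r<n$. Put $g=\frac18+\frac34\tau$. This function maps $[0,1]$ into $[\frac18,\frac78]$, with slope $\frac32$ on $J_0$ and $-\frac32$ on $J_1$. Let $f_i(x)=\frac12$ for $i\le r$, and $f_i(x)=g(x_i)$ for $i>r$.

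Let $\rho=(\int_{-1/2}^{1/2}\varphi)^r$ and $\bar\rho=\rho+(r+1)\sqrt\eps$. Every run of $\X_{\ep,\eps}$ satisfies
\begin{equation}\label{E:surv}
\PP(X_{t+1}\in\W\mid\F_t)\le\bar\rho\,1_{\{X_t\in\W\}} .
\end{equation}
Indeed, $|\zeta_t|>\sqrt\eps$ has conditional probability at most $\sqrt\eps$. Moreover, any cube of side $1+2\sqrt\eps$ in $\R^r$ has standard Gaussian measure at most $\rho+r\sqrt\eps$.

Put $\beta=16\eps/\rho$, and let $T$ be the least integer with $(2/3)^T\le\beta/2$. Order the grid $\mathcal Z=(\beta\mathbb Z\cap[0,1])^{n-r}$ lexicographically. For $z\in\mathcal Z$, define a trajectory and a sequence of signs, coordinate by coordinate:
\[
z_0=z,\quad \varsigma_0=1,\qquad
\varsigma_{t+1}=\begin{cases}\varsigma_t,&z_t\in J_0,\\-\varsigma_t,&z_t\in J_1,\end{cases}
\qquad z_{t+1}=g(z_t)+\ep\varsigma_{t+1}.
\]
The trajectory stays in $[0,1]^{n-r}$.

Let $\Psi_*$ be the property that $L(\Delta)$ does not occur at times $0,\dots,T$. Let $\Psi_z\subseteq\Psi_*$ require in addition that the last $n-r$ label bits at these times be those of $z_t$. Put $\Psi_{>z}=\bigcup_{z'>z}\Psi_{z'}$. From the initial state $(0,z)$, the run of $\X_{\ep,0}$ with $\xi_t=(0,\varsigma_{t+1})$ satisfies $\Psi_z$ with probability $\rho^T$.

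Now consider any run of $\X_{\ep,\eps}$ from $(0,z)$. By \eqref{E:surv}, it satisfies $\Psi_*$ with probability at most $\bar\rho^T$. Suppose a sample path satisfies $\Psi_{z'}$ with $z'>z$. Choose a coordinate in which $z'$ exceeds $z$ by at least $\beta$. In this coordinate put $\Xi_t=\varsigma'_t(z'_t-X_t)$, where $\varsigma'$ is the sign sequence of $z'$. The points $z'_t$ and $X_t$ lie on the same branch of $g$, so
\[
\Xi_{t+1}\ge\tfrac32\,\Xi_t+\ep-\ep|\xi_t|-|\zeta_t|\ge\tfrac32\,\Xi_t-|\zeta_t| .
\]
Since $\Xi_0\ge\beta$ and $\Xi_T\le1$, it follows that $\sum_{t<T}(2/3)^{t+1}|\zeta_t|\ge\beta/2$.

On the other hand, apply \eqref{E:surv} at all steps other than step $t$. This gives $\E[\,|\zeta_t|1_{\{X_T\in\W\}}]\le\eps\bar\rho^{T-1}$. By Markov's inequality, the run satisfies $\Psi_{>z}$ with probability at most $4\eps\bar\rho^{T-1}/\beta\le\bar\rho^T/4$.

Lemma~\ref{L:val} now provides $\mu$ with
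\[
\sum_q\mu(q)\Big(v_{\Psi_z}(q)-v_{\Psi_{>z}}(q)-\tfrac12v_{\Psi_*}(q)\Big)\ge\rho^T-\tfrac34\bar\rho^T .
\]
The right side is positive for small $\eps$, because $T=O(\log(1/\eps))$ implies $(\bar\rho/\rho)^T\to1$. So the bracket is positive at some state $q(z)$. As $v_{\Psi_z}\le v_{\Psi_*}$, this state satisfies
\[
v_{\Psi_{>z}}(q(z))<\tfrac12v_{\Psi_*}(q(z))<v_{\Psi_z}(q(z)).
\]
If $z<z'$, then $v_{\Psi_{z'}}\le v_{\Psi_{>z}}$, and hence $q(z)\ne q(z')$. Therefore $|Q|\ge|\mathcal Z|\ge\beta^{-(n-r)}$.

\medskip\noindent
Case 2: $r=n$. Let $f_i(x)=\tau(x_i)-1-\ep$. We use as reference the run of $\X_{\ep,0}$ with $\xi_t=\mathbf 1$. For a word $\omega$ of length $T$ over $\{0,1\}^n$, let $\Psi_\omega$ be the property that the labels at times $1,\dots,T$ form $\omega$. The reference run from $x$ satisfies $\Psi_\omega$ with probability
\[
F_\omega(x)=\prod_{i=1}^n\Phi_{\omega^i}(\tau(x_i)-1),
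\]
where $\omega^i$ is the $i$th component of $\omega$. Since $|\Phi'_{\omega^i}|\le\int|\varphi'|\le1$, the function $F_\omega$ is $2n$-Lipschitz.

We claim that every run of $\X_{\ep,\eps}$ from $x$ satisfies $\Psi_\omega$ with probability at most $F_\omega(x)+4nT\sqrt\eps$. Let $\W_\ell$ be the box with label $\ell$. For any word $\omega'$, put $\psi=1_{\W_\ell}F_{\omega'}$, and write $Y=f(X_t)+\ep\xi_t+w_t$. The $i$th coordinate of the conditional mean of $Y$ is at most $\tau(X_{t,i})-1\le0$. On $[0,1]^n$, the conditional density of $Y$ is therefore at most that of the reference step. Hence $\E[\psi(Y)\mid\F_t]\le F_{\ell\omega'}(X_t)$. Moreover,
\[
\psi(Y+\zeta_t)\le\psi(Y)+2n|\zeta_t|+1_{\{|\zeta_t|>\sqrt\eps\}}+1_{\{Y\notin\W_\ell,\ \operatorname{dist}(Y,\W_\ell)\le\sqrt\eps\}} .
\]
The last three terms have conditional expectation at most $2n\eps+\sqrt\eps+n\sqrt\eps\le4n\sqrt\eps$. Backward induction over the $T$ steps proves the claim.

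By Lemma~\ref{L:val}, for every $x$ there is $\mu_x\in\alpha(x)$ such that
\begin{equation}\label{E:rank}
0\le\sum_q\mu_x(q)\,v_{\Psi_\omega}(q)-F_\omega(x)\le4nT\sqrt\eps\qquad\text{for all }\omega\text{ of length }T .
\end{equation}
Suppose $|Q|<2^{nT}$. Then the $2^{nT}$ vectors $v_{\Psi_\omega}\in\R^Q$ satisfy a linear relation $\sum c_\omega v_{\Psi_\omega}=0$ with $\max|c_\omega|=1$. Apply Lemma~\ref{L:cond} in one variable at a time, and then use \eqref{E:rank}. This yields
\begin{equation}\label{E:contra}
e^{-100\,nT2^T}\le\max_{x\in\W}\Big|\sum_\omega c_\omega F_\omega(x)\Big|\le2^{nT}\cdot4nT\sqrt\eps .
\end{equation}
Choose $T$ with $2^T\le\Lambda(\eps)/(1000n)<2^{T+1}$. For small $\eps$ we have $T\le1.5\log\log(1/\eps)$. The left side of \eqref{E:contra} is then at least $\eps^{0.15}$, whereas the right side is $\eps^{1/2-o(1)}$. This contradiction shows that $|Q|\ge2^{nT}\ge(\Lambda(\eps)/2000n)^n$.

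Finally, suppose that $\alpha(x)=\{\delta_{q(x)}\}$ for all $x$, and take $T=1$ in \eqref{E:rank}. If $q(x)=q(x')$, then $|F_\ell(x)-F_\ell(x')|\le4n\sqrt\eps$ for every letter $\ell$. The functions $F_\ell$ are bounded away from zero, and $(\Phi_1/\Phi_0)(\tau(x_i)-1)$ is a quotient of two of them. The derivative of $\log(\Phi_1/\Phi_0)$ at $M$ is the mean of $\mathcal N(M,1)$ conditioned on $J_1$, minus its mean conditioned on $J_0$. It is bounded below by a positive constant on $[-1,0]$. Hence any two points of $[0,\frac12]^n$ with the same abstract state are at distance $O(\sqrt\eps)$, and $|Q|\ge c\,\eps^{-n/2}$.
\end{pf}

\begin{rem}
For $\ep=0$, Theorem~\ref{T:lower} also applies to trace inclusions between the systems $\X_1$ and $\X_2$ of \cite{ml22} with $\ep_1=0$ and $\ep_2=\eps$. For $\ep>0$ it concerns $\X_{\ep,\eps}$. We claim no lower bound when the whole intensity $\ep+\eps$ is of $\mathcal L_1$ type.
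\end{rem}

\section{Conclusion}\label{S:conc}
Under Assumption~\ref{A:r}, the worst-case size of a robustly complete abstraction has order $\eps^{-(n-r)}$ for $r<n$ and $(\log\frac1\eps/\log\log\frac1\eps)^n$ for $r=n$. Only the coordinates in which the noise may degenerate need a grid. In the others, overlapping measures carry the same information with far fewer states, and rare states can be resolved coarsely because the margin is an $\mathcal L_1$ bound.

These are asymptotic statements for a fixed system, and the constants can be large when $n$ is large or $\sigma$ is small. Outside the interval case, the row polytopes may have many vertices. It remains open how many states an IMC needs when $\ep>0$ or $r<n$, and what the right order is when the range of $b(x)$ rotates with $x$.

\appendix
\section{Proofs of Section \ref{S:sound}}\label{App:A}
We use the standard fact that densities and conditional distributions of kernels between standard Borel spaces have versions that are jointly measurable in the parameter \cite[Chapter 1]{kall}.

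\medskip\noindent\textbf{Proof of Proposition \ref{P:sound}}.
\begin{pf}
Take a run of $\X_{\ep,0}$ from $x$ and put $u_t=(X_t,\xi_t)$. Let $\varrho_q(u,\cdot)$ be a jointly measurable density of $a(u,q)\mu_q(u,\cdot)$ with respect to $G_u|_\W$. By \eqref{E:dec}, these densities sum to one almost everywhere.

Put $q_0=\bar x$. If $X_{t+1}=\Delta$, put $q_{t+1}=\Delta$. Otherwise use fresh independent randomness to choose $q_{t+1}=q$ with probability $\varrho_q(u_t,X_{t+1})$. Let $\mathcal G_t=\F_t\vee\sigma(q_0,\dots,q_t)$. The noise $w_t$ is independent of $\mathcal G_t$, so on $\{X_t\in\W\}$ we have
\begin{equation}\label{E:post}
\PP(q_{t+1}=q,\ X_{t+1}\in\cdot\mid\mathcal G_t)=a(u_t,q)\,\mu_q(u_t,\cdot),\qquad q\in S.
\end{equation}
In particular $L(q_t)=L(X_t)$ almost surely.

Let $h=q_0\cdots q_t$ be a path of positive probability with $q_t\ne\Delta$, and let $m_h$ be the conditional law of $u_t$ given $h$. Its first marginal lies in $\M_{q_t}$. This is clear for $t=0$. For $t\ge1$, equation \eqref{E:post} at time $t-1$ exhibits the marginal as a mixture of the measures $\mu_{q_t}(u,\cdot)$.

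By \eqref{E:post} again, the law of $q_{t+1}$ given $h$ is $\int a(u,\cdot)\,m_h(du)$, which belongs to $R^0_{q_t}\subseteq R_{q_t}$. These conditional laws, completed arbitrarily on null paths, define an adversary with the required trace law.
\end{pf}

\section{Proofs of Section \ref{S:complete}}\label{App:B}
A rounded row is close to an exact row only on average over $u$, whereas the bound on $\zeta_t$ must hold conditionally on the current state. The following lemma closes this gap by avoiding a small set of values of $u$.

\begin{lem}\label{L:repair}
Let $m\in\psp(U)$ and $\theta^0=\int a(u,\cdot)\,m(du)$. Let $\theta$ be a probability vector with $\tv(\theta,\theta^0)\le\kappa^2$. Then there are a probability measure $m'\ll m$ and a Borel map $a':U\to\psp(S\cup\{\Delta\})$ such that
\[
\tv(m',m)\le\kappa,\qquad \sup_u\tv(a'(u,\cdot),a(u,\cdot))\le2\kappa,\qquad \int a'(u,\cdot)\,m'(du)=\theta .
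\]
\end{lem}
\begin{pf}
Put $a^\flat(u,q)=a(u,q)\min\{1,\theta(q)/\theta^0(q)\}$, where the last factor is one if $\theta^0(q)=0$. The deficit $g(u)=1-\sum_qa^\flat(u,q)$ satisfies $\int g\,dm=\tv(\theta,\theta^0)\le\kappa^2$. Thus $F=\{g\le\kappa\}$ has $m(F)\ge1-\kappa$. Let $m'=m(\cdot\mid F)$.

The vector $\theta-\int_Fa^\flat\,dm$ is nonnegative, so it equals $(1-\int_F(1-g)\,dm)\,\chi$ for some probability vector $\chi$. Put $a'=a$ outside $F$, and on $F$ put
\[
a'(u,\cdot)=m(F)\,a^\flat(u,\cdot)+\big(1-m(F)(1-g(u))\big)\chi .
\]
Then $\int a'\,dm'=\theta$. On $F$, both $a$ and $a'$ dominate $m(F)a^\flat$, whose mass is at least $(1-\kappa)^2\ge1-2\kappa$.
\end{pf}

\noindent\textbf{Proof of Proposition \ref{P:complete}}.
\begin{pf}
Fix $x$ and an adversary $\pi$. Consider any of the countably many paths $h=\bar xq_1\cdots q_t$ that avoid $\Delta$, and let $q$ be its last state. By \eqref{E:round}, there is $m_h\in\psp(U)$ with first marginal $\mu_h\in\M_q$ and $\tv(\pi(h),\int a\,dm_h)\le\kappa^2$. Apply Lemma~\ref{L:repair} with $\theta=\pi(h)$ to obtain $m'_h$ and $a'_h$. The first marginal $\mu'_h$ of $m'_h$ satisfies $\tv(\mu'_h,\mu_h)\le\kappa$ and $\mu'_h\ll\mu_h$. In particular it is concentrated on points with label $L(q)$, and $\mu'_{\bar x}=\delta_x$.

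We want a run in which, given $\F_t$, the path $h_t=h$ and the pair $u_t=(X_t,\xi_t)=u$, the next step has the following law:
\begin{equation}\label{E:target}
q_{t+1}\sim a'_h(u,\cdot),\qquad\text{then}\quad u_{t+1}\sim m'_{hq_{t+1}}\ \text{ if }q_{t+1}\ne\Delta,
\end{equation}
with $X_{t+1}=\Delta$ if $q_{t+1}=\Delta$.

Fix $h$ and $u$, and abbreviate $a_q=a(u,q)$ and $a'_q=a'_h(u,q)$. Define a probability measure on $\R^n$ by
\[
G'_{h,u}=\sum_{q\in S}a'_q\,\mu'_{hq}+\min\{a_\Delta,a'_\Delta\}\,G_u(\cdot\mid\W^c)+(a'_\Delta-a_\Delta)_+\,\delta_{2\cdot\mathbf 1}.
\]
The middle term is omitted if $a_\Delta=0$. The image of $G'_{h,u}$ under $[\cdot]$ is the law of $X_{t+1}$ prescribed by \eqref{E:target}. By \eqref{E:dec},
\begin{align*}
G_u-G'_{h,u}={}&\sum_{q\in S}a_q\big(\mu_q(u,\cdot)-\mu_{hq}\big)+\sum_{q\in S}a_q(\mu_{hq}-\mu'_{hq})\\
&+\Big(\sum_{q\in S}(a_q-a'_q)\mu'_{hq}-(a'_\Delta-a_\Delta)_+\delta_{2\cdot\mathbf 1}\Big)+(a_\Delta-a'_\Delta)_+G_u(\cdot\mid\W^c).
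\end{align*}
Integrate a $1$-Lipschitz function $\phi$ with $\phi(0)=0$ against these four terms. The first contributes at most $\sum a_qd_q\le\eps/2$. The second contributes at most $2\kappa$, since $|\phi|\le1$ on $\W$. The third contributes at most $D|a-a'|_1\le4D\kappa$. By the Cauchy--Schwarz inequality, the fourth contributes at most $\min\{2\kappa,a_\Delta\}D/\sqrt{a_\Delta}\le D\sqrt{2\kappa}$. Consequently
\begin{equation}\label{E:W}
\dw(G_u,G'_{h,u})\le\eps/2+8D\sqrt\kappa=\eps .
\end{equation}

For a continuous nonnegative cost on Polish spaces, an optimal coupling can be chosen as a measurable function of its marginals \cite[Corollary 5.22]{vil}. Choose such couplings in \eqref{E:W}, and construct the run as follows. Start with $h_0=\bar x$ and $u_0\sim m'_{\bar x}$. At time $t$:
\begin{enumerate}
\item[(i)] draw a fresh $w_t$ and put $Y_t=f(X_t)+\ep\xi_t+b(X_t)w_t$;
\item[(ii)] draw $Y'_t$ from the chosen coupling of $G_{u_t}$ and $G'_{h_t,u_t}$, conditioned on $Y_t$, and put $\zeta_t=Y'_t-Y_t$ and $X_{t+1}=[Y'_t]$;
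\item[(iii)] draw $(q_{t+1},\xi_{t+1})$ from its conditional law given $X_{t+1}$ under \eqref{E:target}.
\end{enumerate}
After absorption put $q_t=\Delta$ and $\xi_t=\zeta_t=0$. Let $\F_t$ be generated by all variables drawn before $w_t$. By \eqref{E:W}, this is a run of $\X_{\ep,\eps}$.

By \eqref{E:target}, the conditional law of $u_t$ given $h_t$ is $m'_{h_t}$. The law of $q_{t+1}$ given $h_t$ is therefore $\int a'_{h_t}\,dm'_{h_t}=\pi(h_t)$. Since $L(X_t)=L(q_t)$ almost surely, the run has the trace law determined by $\pi$.
\end{pf}

\noindent\textbf{Proof of Lemma \ref{L:exp}}.
\begin{pf}
On $[0,1]^r$, the density of $\mathcal N(M,V)$ is a positive constant times $\exp(s\cdot y-|y|_1^2/(2\sigma^2))\,e^{P(y)}$, where
\[
P(y)=(V^{-1}M-s)\cdot y+\frac12\sum_{i,j}\big(\sigma^{-2}-(V^{-1})_{ij}\big)y_iy_j .
\]
The entries of $V^{-1}M-s$ lie in $[0,1)$, and $|(V^{-1})_{ij}|\le\sigma^{-2}$. So $P$ has nonnegative coefficients, and $P(t\mathbf 1)\le Bt^2$ for $t\ge1$.

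It follows that $e^{P(y)}=\sum_kc_ky^k$ with $c_k\ge0$ and $c_0=1$. Let $p_k$ be the integral over $A$ of the $k$th term of the density. Then $0<p_0\le1$, and $p_k\le c_kp_0$ because $y^k\le1$. Finally,
\[
\sum_{|k|_1\ge K}c_k\le t^{-K}\sum_kc_kt^{|k|_1}=t^{-K}e^{P(t\mathbf 1)}\le t^{-K}e^{Bt^2}.
\]
\end{pf}

\noindent\textbf{Proof of Corollary \ref{C:ml}}.
\begin{pf}
Take the $(\ep_1,\eps)$-complete abstraction of Theorem~\ref{T:upper}. The inclusion $S_1\subseteq S_\I$ follows from Remark~\ref{R:ml}. For the other inclusion, fix $x$ and an adversary, and take the run constructed in the proof of Proposition~\ref{P:complete}.

Write $G^0_y=\mathcal N(f(y),b(y)b(y)^T)$. By uniform continuity, there is $\eta\le\eps/2$ such that $|y-y'|\le\eta$ implies $\dw(G^0_y,G^0_{y'})\le\eps/2$. Partition $\W$ into finitely many boxes $\Gamma$ with nonempty interior, constant label, and diameter at most $\eta$. For the countably many pairs $(h,\Gamma)$, choose pairwise distinct points $x_{h,\Gamma}\in\Gamma\setminus\{x\}$.

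Put $\tilde X_0=x$. For $t\ge1$, put $\tilde X_t=x_{h_t,\Gamma}$ if $X_t\in\Gamma$, and $\tilde X_t=\Delta$ if $X_t=\Delta$. Then $\tilde X$ has the same trace as $X$, and a value $\tilde X_t\in\W$ determines $h_t$ and the box containing $X_t$.

By \eqref{E:target}, the conditional law of $u_t$ given $\tilde X_0,\dots,\tilde X_t$ is $m'_{h_t}(\cdot\mid\Gamma\times\mathbb B)$, where $\Gamma$ is that box. The law of the next step given $\F_t$ depends only on $(h_t,u_t)$. Hence $\tilde X$ is a time-homogeneous Markov process.

Let $\tilde Y_t=\tilde X_{t+1}$ if $Y'_t\in\W$, and $\tilde Y_t=Y'_t$ otherwise. Then $\tilde X_{t+1}=[\tilde Y_t]$. Given $\F_t$, the law of $\tilde Y_t$ is within $\dw$-distance
\[
\eta+\eps+\ep_1+\eps/2\le\ep_2
\]
of $G^0_{\tilde X_t}$. Wasserstein balls are convex, so the same bound holds given $\tilde X_t$. At points that $\tilde X$ does not visit, use the unperturbed kernel. Thus $\tilde X$ belongs to $\X_2$.
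\end{pf}

\section{Proofs of Section \ref{S:lower}}\label{App:C}
We use two classical facts. First, a nontrivial real combination of $p+1$ distinct real exponentials has at most $p$ real zeros, counted with multiplicity; this follows from Rolle's theorem. Second, a polynomial $P$ of degree at most $k$ on an interval of length one satisfies Markov's inequality $\|P'\|\le2k^2\|P\|$ \cite{be}. Below, $\|\cdot\|$ is the supremum norm on $[-1,0]$.

\medskip\noindent\textbf{Proof of Lemma \ref{L:cond}}.
\begin{pf}
Each $\Phi_\omega$ takes values in $[0,1]$ on $\R$. By \eqref{E:Phi}, it extends to an entire function with $|\Phi_\omega(M)|\le e^{(\operatorname{Im}M)^2/2}$.

Put $\lambda_T=100\,T2^T$. We prove by induction on $T$ that every combination $H=\sum_{\omega\in\{0,1\}^T}c_\omega\Phi_\omega$ with $|c|_1=1$ has these two properties:
\begin{enumerate}
\item[(a)] $H$ has at most $2^T-1$ real zeros;
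\item[(b)] $\|H\|\ge e^{-\lambda_T}$.
\end{enumerate}
Both are clear for $T=0$. Assume them for $T$, put $d=2^T$, and let $H$ be such a combination for words of length $T+1$. Define $H_i=\sum_\omega c_{i\omega}\Phi_\omega$, and let $\psi(y)=H_i(\tau(y)-1)$ on $J_i$. Then
\begin{equation}\label{E:lap}
e^{M^2/2}H(M)=\int_0^1\psi(y)\varphi(y)e^{My}\,dy .
\end{equation}
Each $H_i$ either vanishes identically or has at most $d-1$ real zeros, and at least one of them is of the second kind. Allowing for a further sign change at $\frac12$, there are $p\le2d-1$ distinct points $y_j\in(0,1)$ such that $\psi(y)\prod_j(y-y_j)$ does not change sign. Moreover, $\psi$ is nonzero on a set of positive measure.

\medskip\noindent
Step 1: the zero count. Suppose $H$ has distinct real zeros $M_0,\dots,M_p$. Some nontrivial combination $E$ of the functions $e^{M_jy}$ vanishes at $y_1,\dots,y_p$. These zeros are simple and $E$ has no others, so $\psi E$ does not change sign. Thus $\int\psi\varphi E\ne0$, contradicting \eqref{E:lap}. Hence $H$ has at most $p\le2d-1$ real zeros, which is (a).

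\medskip\noindent
Step 2: $\psi$ is large on an interval. Choose $i$ with $\sum_\omega|c_{i\omega}|\ge\frac12$. By induction, $A:=\|H_i\|\ge e^{-\lambda_T}/2$. Let $P$ be the Taylor polynomial of $H_i$ at $0$ of degree $k=\lambda_T+8$. Since $|H_i|\le e^8$ on the disc of radius $4$, Cauchy's estimates give
\[
\|H_i-P\|\le e^84^{-k}\le e^{-\lambda_T}/16\le A/8 .
\]
Markov's inequality gives $\|P'\|\le\frac94k^2A$. So $|H_i|\ge A/2$ at all points of $[-1,0]$ within distance $1/(9k^2)$ of a maximum point of $|H_i|$. The map $\tau-1$ sends the closure of $J_i$ affinely onto $[-1,0]$. Hence $|\psi|\ge A/2$ on an open interval of length $\ell=1/(18k^2)$.

\medskip\noindent
Step 3: a test function. Put
\[
E(y)=\prod_{j=1}^p\big(e^{-y/(2d)}-e^{-y_j/(2d)}\big)=\sum_{j=0}^p\beta_je^{-jy/(2d)} .
\]
Then $\sum|\beta_j|\le2^p$, and all exponents $-j/(2d)$ lie in $[-1,0]$. By \eqref{E:lap},
\[
\Big|\int_0^1\psi\varphi E\Big|\le2^pe^{1/2}\|H\|\le2^{2d}\|H\| .
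\]
On the other hand, $\psi E$ does not change sign, and the $j$th factor of $E$ has modulus at least $|y-y_j|/(4d)$ on $[0,1]$. In the interval from Step 2, the points at distance at least $\ell/(8d)$ from every $y_j$ have measure at least $\ell/2$. Therefore
\[
\Big|\int_0^1\psi\varphi E\Big|\ge\varphi(1)\,\frac A2\cdot\frac\ell2\Big(\frac{\ell}{32d^2}\Big)^{p}\ge\frac A{10}\Big(\frac\ell{32d^2}\Big)^{2d}.
\]
Combining the two estimates,
\[
\|H\|\ge\frac{e^{-\lambda_T}}{20}\,(1152\,k^2d^2)^{-2d}\ge e^{-\lambda_T}(100\,kd)^{-4d}.
\]
Since $k\le100\cdot4^T$, we have $4d\log(100kd)\le4\cdot2^T\log(10^4\,8^T)\le40(T+1)2^T$. Finally, $\lambda_T+40(T+1)2^T\le\lambda_{T+1}$. This proves (b), and the lemma follows by homogeneity.
\end{pf}
\end{document}
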